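\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathscr{R}}
\newcommand{\Om}{\varOmega}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\bdelta}{\boldsymbol\delta}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\Uad}{\boldsymbol U_{\rm ad}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE\bf An elementary construction of the fine metrizable\\[.4em]
relaxation of parabolic control problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

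\bigskip

\begin{quote}\small
\noindent{\bf Abstract.}
Consider controls that depend on time and on a point of a domain of finite
measure, with values in a compact subset of $\R^m$. Roub\'\i\v cek showed that
Young measures in time, carried by the Young measures in space, form a
metrizable convex compactification of these controls. He also represented each
spatial Young measure by a probability measure on ordinary controls. We derive
both results from a single subdivision of the unit interval. The proof uses no
Choquet theory, no duality or disintegration theorem for measures, and no
previously established chattering lemma. The representing measure turns out to
have norm-compact support. Correctness of the relaxed parabolic problem and a
maximum principle are then deduced under explicit continuity, growth,
monotonicity and differentiability assumptions.
\end{quote}

\section{Introduction}

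Nonconvex optimal-control problems often have no solution, because their
minimizing sequences oscillate ever faster. The remedy goes back to Young
\cite{Young}: one embeds the controls densely into a convex compact set to which
the problem extends continuously. For a parabolic system on a domain
$\Om\subset\R^d$ of finite measure, the control at each instant of $I=[0,T]$ is
itself a function, taken from
\begin{equation}\label{S}
S_p=\{u\in L^p(\Om;\R^m);\ u(x)\in B\ \text{ for a.a. }x\in\Om\}.
\end{equation}
Throughout, $B\subset\R^m$ is nonempty and compact, $1\le p<\infty$, and $S_p$
carries the norm topology. The weak topology would exclude most nonlinearities.
Fattorini's finitely additive relaxation \cite{Fatt} admits all bounded
continuous functions on $S_p$, but it is not metrizable.

Roub\'\i\v cek \cite{R} found an intermediate relaxation. He first compactifies
$S_p$ by the Young measures $\Y(\Om;B)$ and then takes Young measures in time on
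this compact set. His main result \cite[Prop.\,2]{R} is that $\Y(I;\Y(\Om;B))$
is a convex metrizable compact set into which the admissible controls embed
densely and homeomorphically. It is accompanied by a version for general rings of
test functions \cite[Prop.\,1]{R} and by a representation of each
$\nu\in\Y(\Om;B)$ through a probability measure on $S_p$ \cite[Lemma~1]{R}. The
proofs invoke the Riesz and Dunford--Pettis theorems for compactness and the
chattering results of \cite{Fatt,Rbook} for density. The representation comes
from Choquet's theorem and the description of extreme Young measures in
\cite{BL}.

Choquet's theorem can be avoided by known means, since the representation is a
form of the equivalence of randomizations due to Wald and Wolfowitz \cite{WW}.
Even so, the shortest route known to us combines three theorems with separate
proofs. The first is the compactness of Young measures, obtained from the duality
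just mentioned or from Prokhorov's theorem and disintegration. The second is the
chattering lemma \cite[Sect.\,IV.2]{Warga}. The third is the randomization of
probability kernels \cite[Lemma~4.22]{Kall}, which rests on a Borel isomorphism.

Our aim is to replace all three by one construction. We partition the target
space into finer and finer cells and lay out their masses as nested subintervals
of $[0,1)$. This defines a function $U(x,s)$. Choosing $s$ at random gives the
representation, and letting $s$ oscillate with $x$ gives density. The
construction needs only finite additivity of the masses. This property survives
weak* limits of scalar functions, which gives compactness. Apart from basic
integration theory and metric topology, the only tool is the weak* sequential
compactness of the unit ball of scalar $L^\infty$.

The ingredients are not new. The nested intervals are those of Skorokhod's
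representation theorem \cite{Skor}. Comparing a weight with a sawtooth is
pulse-width modulation, used for relaxed controls e.g.\ in \cite{VGBS}. The
closest recent work is that of Kotlov \cite[Sect.\,2.3]{Kot}, who parametrizes
stochastic relaxed controls by $[0,1]$, quoting the randomization lemma, and uses
the sawtooth as an oscillating label. For measures without a parameter,
compactness proofs avoiding the Riesz theorem can be found in \cite{Abu,Chin}.
Our contribution is to obtain everything from the same construction and the same
error bound.

Section~\ref{sec-static} contains this construction and the results in space.
Section~\ref{sec-time} proves the main result, Proposition~\ref{prop-main}.
Together they cover Lemmas~1--2 and Propositions~1--2 of \cite{R} in full.
Section~\ref{sec-appl} deduces the applications by standard arguments. There we
need some assumptions on the data that are not printed in \cite{R}, and we say
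which. The alternative schemes of \cite[Sect.\,5]{R} are not treated.

\section{Young measures and nested intervals}\label{sec-static}

Let $X$ be a measurable set of finite measure in a Euclidean space, and let
$(K,\rho)$ be a nonempty compact metric space. A {\it Young measure}
$\nu\in\Y(X;K)$ is a family $\{\nu_x\}_{x\in X}$ of Borel probability measures on
$K$ such that $x\mapsto\nu_x(E)$ is measurable for each Borel set $E$. By the
monotone class theorem, this is the usual weak* measurability. Families equal
a.e.\ are identified. A measurable map $w:X\to K$ gives the Young measure
$\delta(w)=\{\delta_{w(x)}\}_{x\in X}$. The {\it weak* topology} is generated by
the pairings
\[
\langle\nu,h\rangle=\int_X\int_K h(x,z)\,\nu_x(\dd z)\,\dd x,
\qquad h\in L^1(X;C(K)).
\]
The set $\Y(X;K)$ is clearly convex. As $C(K)$ is separable, the pairings
determine $\nu$, and $L^1(X;C(K))$ contains a dense sequence $\{h_i\}$. Since
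$|\langle\nu,h\rangle|\le\|h\|$, the weak* topology is metrized by
$\sum_i2^{-i}\min(1,|\langle\nu-\nu',h_i\rangle|)$.

Let $\theta_k(x)\in[0,1)$ denote the fractional part of $kx_1$, where $x_1$ is
the first coordinate of $x$.

\begin{lemma}\label{lem-saw}
If $c:X\to[0,1]$ is measurable, then $\one_{\{\theta_k<c\}}\to c$ weakly* in
$L^\infty(X)$ as $k\to\infty$.
\end{lemma}

\begin{proof}
For constant $c$, the integral of $\one_{\{\theta_k<c\}}-c$ over any box is
$O(1/k)$, and indicators of boxes span a dense subspace of $L^1$. Splitting the
test function gives the claim for $c$ with finitely many values. In general it
suffices to use nonnegative test functions. Squeeze $c$ between
$\lfloor Nc\rfloor/N$ and $\lceil Nc\rceil/N$, and let first $k\to\infty$ and
then $N\to\infty$.
\end{proof}

\begin{lemma}\label{lem-key}
Let $D$ be a dense subset of $K$.
\begin{enumerate}
\item[\rm(i)] For each $\nu\in\Y(X;K)$ there is a jointly measurable
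$U:X\times[0,1)\to K$ such that
$\langle\nu,h\rangle=\int_0^1\!\int_Xh(x,U(x,s))\,\dd x\,\dd s$ for all
$h\in L^1(X;C(K))$.
\item[\rm(ii)] The measures $\delta(w)$, with $w:X\to D$ measurable and finitely
valued, are dense in $\Y(X;K)$.
\item[\rm(iii)] $\Y(X;K)$ is compact.
\item[\rm(iv)] For measurable $w_j,w:X\to K$, one has $\delta(w_j)\to\delta(w)$
if and only if $w_j\to w$ in measure.
\end{enumerate}
\end{lemma}

\begin{proof}
{\it The construction.} Put $\cP_0=\{K\}$. For $l\ge1$, cover $K$ by finitely
many balls of radius $1/l$ centred in $D$, make them disjoint, intersect them
with the members of $\cP_{l-1}$, and discard empty sets. This gives a finite
Borel partition $\cP_l$ refining $\cP_{l-1}$. Each cell $E\in\cP_l$ lies within
distance $1/l$ of a point $z_E\in D$. We regard cells of different levels as
distinct. The cells of $\cP_{l+1}$ contained in $E\in\cP_l$ are its
{\it children}, and we order them once and for all.

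By {\it weights} we mean a family $a$ of measurable functions $a_E:X\to[0,1]$
such that $a_K=1$ and each $a_E$ is the sum of the weights of the children of
$E$. Given weights, put $\Delta_K(x)=[0,1)$. Recursively, cut $\Delta_E(x)$ into
consecutive half-open intervals $\Delta_{E'}(x)$ of lengths $a_{E'}(x)$, one for
each child $E'$. All end points are finite sums of weights, hence measurable in
$x$. Define
\begin{equation}\label{Ul}
U_l(x,s)=z_E\qquad\text{if }\ s\in\Delta_E(x),\ \ E\in\cP_l .
\end{equation}
For fixed $(x,s)$, the cells selected in \eqref{Ul} decrease with $l$. Their
closures therefore shrink to one point $U(x,s)$, and $\rho(U,U_l)\le1/l$. In
particular, $U$ is jointly measurable.

For $h\in L^1(X;C(K))$ put
\[
\Lambda_l(a,h)=\sum_{E\in\cP_l}\int_Xa_E(x)h(x,z_E)\,\dd x,\qquad
\omega_l(h)=\int_X\max_{\rho(z,z')\le1/l}|h(x,z)-h(x,z')|\,\dd x .
\]
By dominated convergence, $\omega_l(h)\to0$. Since
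$\Lambda_l(a,h)=\int_0^1\!\int_Xh(x,U_l(x,s))\,\dd x\,\dd s$, we have
\begin{equation}\label{est-U}
\Big|\int_0^1\!\!\int_Xh(x,U(x,s))\,\dd x\,\dd s-\Lambda_l(a,h)\Big|
\le\omega_l(h).
\end{equation}
A Young measure $\nu$ has the weights $a^\nu_E(x)=\nu_x(E)$. Replacing $h(x,z)$
by $h(x,z_E)$ on each cell gives
\begin{equation}\label{est-nu}
|\langle\nu,h\rangle-\Lambda_l(a^\nu,h)|\le\omega_l(h).
\end{equation}

(i) Take $a=a^\nu$ and let $l\to\infty$ in \eqref{est-U} and \eqref{est-nu}.

(ii) Take $a=a^\nu$ and $w_{l,k}(x)=U_l(x,\theta_k(x))$. Lemma~\ref{lem-saw},
applied to both end points of $\Delta_E$, gives
\[
\langle\delta(w_{l,k}),h\rangle
=\sum_{E\in\cP_l}\int_X\one_{\Delta_E(x)}(\theta_k(x))\,h(x,z_E)\,\dd x
\ \longrightarrow\ \Lambda_l(a^\nu,h)\qquad(k\to\infty).
\]
A basic neighbourhood of $\nu$ involves only finitely many $h$. By
\eqref{est-nu}, it contains $\delta(w_{l,k})$ if first $l$ and then $k$ is chosen
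large.

(iii) Let $\{\nu^j\}$ be a sequence in $\Y(X;K)$. There are countably many cells,
so along a diagonal subsequence $a_E^{\nu^j}\to a_E$ weakly* in $L^\infty(X)$ for
every $E$. The limits satisfy the conditions on weights outside one null set, on
which we replace them by $a_E^{\nu^1}$. Construct $U$ from these weights, and let
$\nu_x$ be the image of Lebesgue measure under $U(x,\cdot)$. By Fubini's theorem,
$\nu$ is a Young measure and $\langle\nu,h\rangle$ is the double integral in
\eqref{est-U}. For each $l$ we have $\Lambda_l(a^{\nu^j},h)\to\Lambda_l(a,h)$.
Thus \eqref{est-U} for $a$ and \eqref{est-nu} for $\nu^j$ give
\[
\limsup_{j\to\infty}|\langle\nu^j-\nu,h\rangle|\le2\omega_l(h).
\]
Letting $l\to\infty$, we obtain $\nu^j\to\nu$.

(iv) If $w_j\to w$ in measure, each subsequence has a further one converging
a.e., and dominated convergence applies. Conversely, testing
$\delta(w_j)\to\delta(w)$ with the distance $h(x,z)=\rho(z,w(x))$, much as in
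\cite{R}, gives $\int_X\rho(w_j,w)\,\dd x\to0$.
\end{proof}

By a {\it metrizable compactification} of $S_p$ we mean a compact metric space
together with a homeomorphism of $S_p$ onto a dense subset of it. We identify
$S_p$ with that subset.

\begin{proposition}[Compactification and representation in space]\label{prop-static}
The set $\Y(\Om;B)$, with the embedding $\delta$, is a metrizable
compactification of $S_p$. For each $\nu\in\Y(\Om;B)$ there is a Borel
probability measure $\mu$ on $S_p$, with compact support, such that
\begin{equation}\label{repr}
\int_\Om\int_Bh(x,z)\,\nu_x(\dd z)\,\dd x
=\int_{S_p}\int_\Om h(x,u(x))\,\dd x\,\mu(\dd u)
\qquad\text{for all }h\in L^1(\Om;C(B)).
\end{equation}
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem-key} with $X=\Om$ and $K=D=B$. On $S_p$, convergence in
measure is the same as convergence in $L^p$, so (ii)--(iv) give the first
assertion. Take $U$ from (i). The map $s\mapsto U(\cdot,s)\in S_p$ is Borel,
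because $S_p$ is separable and $s\mapsto\|U(\cdot,s)-u\|_{L^p}$ is Borel for each
$u$ by Fubini's theorem. Let $\mu$ be the image of Lebesgue measure under this
map. Then (i) is \eqref{repr}.

It remains to check the support. For measurable $c$, the sets $\{c>s\}$ are
nested. The $L^1$-distance of two of their indicators is therefore the difference
of their measures, so these indicators form a totally bounded family in
$L^1(\Om)$. By \eqref{Ul}, $U_l(\cdot,s)$ is a combination of finitely many such
indicators with coefficients independent of $s$. Hence $\{U_l(\cdot,s)\}_s$ is
totally bounded in $L^1$, and so is $\{U(\cdot,s)\}_s$, since $|U-U_l|\le1/l$.
The closure of the latter family is a compact subset of $S_p$ that carries $\mu$.
\end{proof}

\begin{example}[\textsl{Two control values}]
Let $B=\{0,1\}$ and $c(x)=\nu_x(\{1\})$. If the value $1$ is listed first, then
$U(x,s)=\one_{\{s<c(x)\}}$. The representation \eqref{repr} becomes the
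layer-cake formula $c=\int_0^1\one_{\{c>s\}}\,\dd s$, and the approximating
controls are the pulse trains $\one_{\{\theta_k<c\}}$.
\end{example}

\section{Time-dependent Young measures}\label{sec-time}

The admissible controls form the set
\[
\Uad=\{\bu\in L^p(I;L^p(\Om;\R^m));\ \bu(t)\in S_p\ \text{ for a.a. }t\in I\},
\]
with the norm topology of $L^p(I;L^p(\Om;\R^m))\cong L^p(I{\times}\Om;\R^m)$. If
$K$ is a metrizable compactification of $S_p$, we write
$\bdelta(\bu)=\{\delta_{\bu(t)}\}_{t\in I}\in\Y(I;K)$. By density, restriction to
$S_p$ is an isometric isomorphism of $C(K)$ onto the ring $\cR=C(K)|_{S_p}$, and
we identify the two. The weak* topology of $\Y(I;K)$ is thus the one generated by
$L^1(I;\cR)$, which is the topology used in \cite{R}.

\begin{proposition}[Main result: the fine convex compactification]\label{prop-main}
Let $K=\Y(\Om;B)$, or let $K$ be any other metrizable compactification of $S_p$.
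Then $\Y(I;K)$ is convex, and it is compact, metrizable and separable in the
weak* topology. The map $\bdelta$ is a homeomorphism of $\Uad$ onto a dense
subset of $\Y(I;K)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop-static}, the first choice of $K$ is a case of the
second. Convexity and metrizability were noted at the start of
Section~\ref{sec-static}. Now use Lemma~\ref{lem-key} with $X=I$ and $D=S_p$.
Part (iii) gives compactness, hence separability. Part (ii) gives density,
because finitely valued measurable maps $I\to S_p$ belong to $\Uad$.

By (iv), $\bdelta(\bu_j)\to\bdelta(\bu)$ if and only if every subsequence has a
further one along which $\bu_j(t)\to\bu(t)$ in $K$ for a.a.\ $t$. As $S_p$ is a
topological subspace of $K$, we may replace $K$ by $S_p$ in this condition. Since
$S_p$ is bounded, the condition then says that $\bu_j\to\bu$ in
$L^p(I;L^p(\Om;\R^m))$.
\end{proof}

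\begin{remark}[\textsl{The formulation by rings}]
In \cite{R}, compactifications are described by rings of bounded continuous
functions on $S_p$ that are closed, separable, contain the constants, and are
complete, i.e.\ separate points from closed sets. The two descriptions are
equivalent. The ring $\cR=C(K)|_{S_p}$ inherits the first three properties from
$C(K)$, and distance functions in $K$ give the fourth. Its space $\gamma_\cR S_p$
of multiplicative means is $K$, because such means on $C(K)$ are point
evaluations. Conversely, a dense sequence in a ring $\cR$ with these four
properties embeds $S_p$ homeomorphically into a countable product of compact
intervals. The closure $K$ of the image satisfies $C(K)|_{S_p}=\cR$ by the
Stone--Weierstrass theorem. Hence Propositions~\ref{prop-static}
and~\ref{prop-main} also contain \cite[Lemma~2 and Prop.\,1]{R}.
\end{remark}

\section{Application: relaxed control of parabolic systems}\label{sec-appl}

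Let $K$ and $\cR$ be as in Section~\ref{sec-time}. Put $H=L^2(\Om;\R^n)$, with
scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and
$V=H_0^1(\Om;\R^n)$, $W=L^2(I;V)\cap H^1(I;V^*)$. Let
$\cA y=-{\rm div}(A\nabla y)$ with a constant positive definite tensor $A$, let
$y_0\in H$, and let $\phi:H\to\R$ be continuous. Given
$\varphi:I\times H\times S_p\to\R$ and $f:I\times H\times S_p\to H$, consider
\begin{equation}\label{P}
\left.\begin{array}{ll}
\text{Minimize}&\displaystyle\int_0^T\varphi(t,y(t),\bu(t))\,\dd t+\phi(y(T))\\[.9em]
\text{subject to}&y'+\cA y=f(t,y,\bu),\quad y(0)=y_0,\quad y\in W,\quad\bu\in\Uad.
\end{array}\right\}
\end{equation}
Write $[\varphi\circ y](t,u)=\varphi(t,y(t),u)$, and similarly for $f$. We assume
the following, with the inequalities holding for a.a.\ $t$ and all $u\in S_p$:
\begin{subequations}\label{ass}
\begin{align}
&y\mapsto\varphi\circ y\ \text{ and }\ y\mapsto(f\circ y,v),\ v\in V,\
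\text{ map $C(I;H)$ continuously into }L^1(I;\cR),\label{ass-a}\\
&\|f(t,r,u)\|\le c_R(t)\ \text{ for }\|r\|\le R,\ \text{ where }c_R\in L^2(I)
\text{ for each }R>0,\label{ass-b}\\
&(f(t,r_1,u)-f(t,r_2,u),r_1-r_2)\le b(t)\|r_1-r_2\|^2\ \text{ for }r_1,r_2\in V,
\label{ass-c}
\end{align}
\end{subequations}
where $0\le b\in L^1(I)$. The continuity in \eqref{ass-a} and the bound
\eqref{ass-b} are additions to the hypotheses printed in \cite[Prop.\,3]{R}; see
Remark~\ref{rem-ass}.

By \eqref{ass-b} and approximation with $V$-valued step functions, \eqref{ass-a}
extends to all $v\in L^2(I;H)$. For $y\in C(I;H)$ and $\bnu\in\Y(I;K)$ we can
therefore define $F(y,\bnu)\in L^2(I;H)$ by
\[
\int_0^T(F(y,\bnu),v)\,\dd t=\langle\bnu,(f\circ y,v)\rangle
\qquad\text{for all }v\in L^2(I;H).
\]
Its norm is at most $\|c_R\|_{L^2(I)}$ when $\|y\|_{C(I;H)}\le R$. If $y_j\to y$
in $C(I;H)$ and $\bnu^j\to\bnu$, then $F(y_j,\bnu^j)\to F(y,\bnu)$ weakly.
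Inequalities between functions of $\cR$ extend from $S_p$ to $K$, so
$F(\cdot,\bnu)$ inherits \eqref{ass-c} a.e.\ on $I$. The relaxed problem is
\begin{equation}\label{RP}
\left.\begin{array}{ll}
\text{Minimize}&\langle\bnu,\varphi\circ y\rangle+\phi(y(T))\\[.4em]
\text{subject to}&y'+\cA y=F(y,\bnu),\quad y(0)=y_0,\quad y\in W,\quad\bnu\in\Y(I;K).
\end{array}\right\}
\end{equation}
For $\bnu=\bdelta(\bu)$, its equation and cost are those of \eqref{P}.

We use the following classical linear facts \cite{DL,Lions}. For
$g\in L^2(I;H)$, the problem $y'+\cA y=g$, $y(0)=y_0$ has a unique solution
$Gg\in W$, and $G:L^2(I;H)\to W$ is affine and continuous. The space $W$ embeds
continuously into $C(I;H)$ and compactly into $L^2(I;H)$, and
$\frac{\dd}{\dd t}\|y\|^2=2\langle y',y\rangle$ for $y\in W$. In particular,
\[
\|Gg-G\tilde g\|_{C(I;H)}^2
\le2\|g-\tilde g\|_{L^2(I;H)}\|Gg-G\tilde g\|_{L^2(I;H)},
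\]
so $G$ takes weakly convergent sequences to sequences convergent in $C(I;H)$.

\begin{proposition}[Correctness of the relaxation]\label{prop-correct}
Let \eqref{ass} hold. Then:
\begin{enumerate}
\item The minimum in \eqref{RP} is attained and equals the infimum in \eqref{P}.
\item If $\{\bu_j\}$ is a minimizing sequence for \eqref{P}, then
$\{\bdelta(\bu_j)\}$ has a convergent subsequence, and all its cluster points
solve \eqref{RP}.
\item Every solution of \eqref{RP} is the limit of $\bdelta(\bu_j)$ for some
minimizing sequence of \eqref{P}.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\bnu$, and let $P_R$ be the radial retraction of $H$ onto its ball of radius
$R$. The map $y\mapsto GF(P_Ry,\bnu)$ is continuous on $C(I;H)$ and has
relatively compact range. By Schauder's theorem it has a fixed point $y\in W$. We
have $P_Ry(t)=\lambda(t)y(t)$ with $0<\lambda\le1$. Using \eqref{ass-c} with
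$r_1=\lambda y$, $r_2=0$ and dividing by $\lambda$, we get
\[
\frac{\dd}{\dd t}\|y\|^2\le2(F(P_Ry,\bnu),y)\le(2b+1)\|y\|^2+\|F(0,\bnu)\|^2 .
\]
Gronwall's lemma gives $\|y\|_{C(I;H)}\le R_0$, with $R_0$ independent of $R$ and
$\bnu$. For $R>R_0$, therefore, $y$ solves the equation in \eqref{RP}. This
solution $y_{\bnu}$ is unique by \eqref{ass-c} and Gronwall's lemma.

Let $\bnu^j\to\bnu$. The right-hand sides $F(y_{\bnu^j},\bnu^j)$ are bounded in
$L^2(I;H)$, so $\{y_{\bnu^j}\}$ is relatively compact in $C(I;H)$. Each cluster
point satisfies $y=GF(y,\bnu)$. Hence $y_{\bnu^j}\to y_{\bnu}$, and
\[
J(\bnu)=\langle\bnu,\varphi\circ y_{\bnu}\rangle+\phi(y_{\bnu}(T))
\]
is continuous. By Proposition~\ref{prop-main}, problem \eqref{RP} minimizes $J$
over a compact metric space and \eqref{P} minimizes it over a dense subset. All
three assertions follow.
\end{proof}

\begin{remark}[\textsl{The added assumptions}]\label{rem-ass}
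Neither addition in \eqref{ass} can simply be deleted. Take $K=\Y(\Om;B)$,
$m=n=1$, $B=[0,1]$, $\cA=-\Delta$, $y_0=0$ and $\phi=0$. Let $f=u$, and let
$\varphi=\|r\|$ for $r\ne0$ and $\varphi=1$ for $r=0$. Only the continuity in
\eqref{ass-a} fails. Every relaxed control has positive cost, while the cost of
$\bu\equiv\eps$ tends to $0$ as $\eps\downarrow0$, so \eqref{RP} has no solution.
Next let $\varphi=0$ and $f=\beta(t)w$, with $\beta\in L^1(I)\setminus L^2(I)$
and $0\ne w\in H$. Only \eqref{ass-b} fails, and no state belongs to $W$.
\end{remark}

For optimality conditions, let $\varphi(t,\cdot,u)$ and $f(t,\cdot,u)$ be
G\^ateaux differentiable on $H$. Assume that, for some $b_1\in L^1(I)$ and
$b_2\in L^2(I)$,
\begin{subequations}\label{diff}
\begin{align}
&\|\varphi_r'(t,0,u)\|\le b_1(t),\quad\varphi_r'(t,\cdot,u):H\to H
\text{ is $b_1(t)$-Lipschitz},\label{diff-a}\\
&\|f_r'(t,0,u)\|_{\mathcal L(H)}\le b_2(t),\quad f_r'(t,\cdot,u):H\to\mathcal L(H)
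\text{ is $b_2(t)$-Lipschitz},\label{diff-b}\\
&(\varphi_r'\circ y,v),\ \ ([f_r'\circ y]v,w)\in L^1(I;\cR)\quad
\text{for }y\in C(I;H),\ v,w\in H,\label{diff-c}\\
&\phi\text{ is Hadamard differentiable}.\label{diff-d}
\end{align}
\end{subequations}
The last condition means that $(\phi(r+\eps v)-\phi(r))/\eps\to(\phi'(r),v)$
uniformly for $v$ in compact subsets of $H$.

For $y=y_{\bnu}$, let $q(t)\in H$ and $L(t)\in\mathcal L(H)$ be the
$\bnu_t$-averages of $\varphi_r'\circ y$ and $f_r'\circ y$, defined weakly
through \eqref{diff-c}. Then $\|q\|\in L^1(I)$ and $\|L\|\in L^2(I)$. By the
linear theory with right-hand sides in $L^1(I;H)$, and Picard iteration for the
term with $L$, the adjoint problem
\begin{equation}\label{adj}
-\chi'+\cA^*\chi=L^*\chi-q,\qquad\chi(T)=-\phi'(y(T))
\end{equation}
has a unique solution $\chi\in C(I;H)\cap L^2(I;V)$ with
$\chi'\in L^2(I;V^*)+L^1(I;H)$. Integration by parts in time is valid in this
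class, and $\chi\in W$ if $b_1\in L^2(I)$.

\begin{proposition}[Maximum principle]\label{prop-max}
Let \eqref{ass} and \eqref{diff} hold, let $(y,\bnu)$ solve \eqref{RP}, and let
$\chi$ solve \eqref{adj}. Put $h_{y,\chi}=(f\circ y,\chi)-\varphi\circ y$. Then
\begin{equation}\label{max}
\int_Kh_{y,\chi}(t,z)\,\bnu_t(\dd z)=\sup_{u\in S_p}h_{y,\chi}(t,u)
\qquad\text{for a.a. }t\in I.
\end{equation}
\end{proposition}

\begin{proof}
Take $\tilde\bnu\in\Y(I;K)$ and $0<\eps\le1$. Let $y^\eps$ be the state of
$\bnu^\eps=\bnu+\eps(\tilde\bnu-\bnu)$. Then $e=y^\eps-y$ satisfies $e(0)=0$ and
\[
e'+\cA e=g_\eps:=F(y^\eps,\bnu)-F(y,\bnu)
+\eps\big(F(y^\eps,\tilde\bnu)-F(y^\eps,\bnu)\big).
\]
By \eqref{ass-b}, \eqref{ass-c} and Gronwall's lemma, $\|e\|_{C(I;H)}=O(\eps)$.
Then \eqref{diff-b} gives $\|g_\eps\|_{L^2(I;H)}=O(\eps)$, so $e(T)/\eps$ stays
in a compact subset of $H$. By \eqref{diff-d}, \eqref{adj} and integration by
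parts,
\[
\phi(y^\eps(T))-\phi(y(T))=-(\chi(T),e(T))+o(\eps)
=\int_0^T\big[(L^*\chi-q,e)-(g_\eps,\chi)\big]\,\dd t+o(\eps).
\]
Taylor's formula with \eqref{diff-a} and \eqref{diff-b} gives
\[
\int_0^T(L^*\chi-q,e)\,\dd t
=\langle\bnu,h_{y^\eps,\chi}-h_{y,\chi}\rangle+O(\eps^2).
\]
Since $g_\eps=F(y^\eps,\bnu^\eps)-F(y,\bnu)$, we also have
\[
\langle\bnu^\eps,\varphi\circ y^\eps\rangle-\langle\bnu,\varphi\circ y\rangle
-\int_0^T(g_\eps,\chi)\,\dd t
=\langle\bnu,h_{y,\chi}\rangle-\langle\bnu^\eps,h_{y^\eps,\chi}\rangle .
\]
These three identities yield
\[
0\le J(\bnu^\eps)-J(\bnu)
=\eps\langle\bnu-\tilde\bnu,h_{y^\eps,\chi}\rangle+o(\eps).
\]
Divide by $\eps$ and let $\eps\to0$ to get
$\langle\bnu-\tilde\bnu,h_{y,\chi}\rangle\ge0$. Now fix $u\in S_p$, and take
$\tilde\bnu_t=\delta_u$ on an arbitrary measurable subset of $I$ and
$\tilde\bnu_t=\bnu_t$ elsewhere. It follows that
$\int_Kh_{y,\chi}(t,z)\,\bnu_t(\dd z)\ge h_{y,\chi}(t,u)$ for a.a.\ $t$. Letting
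$u$ run through a countable dense subset of $S_p$ gives ``$\ge$'' in \eqref{max}.
The reverse inequality holds because $S_p$ is dense in $K$.
\end{proof}

\begin{remark}[\textsl{Comparison with the original statement}]
Besides assuming \eqref{ass}, Proposition~\ref{prop-max} differs from
\cite[Prop.\,4]{R} in three details. We require Hadamard rather than G\^ateaux
differentiability of $\phi$, because $y^\eps(T)$ need not move along a straight
line. The terminal condition in \eqref{adj} has the minus sign that this
Hamiltonian requires. Finally, we assert $\chi\in W$ only for $b_1\in L^2(I)$.
\end{remark}

\end{document}
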